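# MINIMAX REGRET AGAINST AN ADVERSARIAL EXPERIMENT WITHOUT SUBDIVISION: ONE THIRD DERIVATIVE FOR THREE TO EIGHT BINARY SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker reports a belief about a uniformly distributed binary state after seeing $n$ signals whose precision $\pi\in[\frac12,1]$ is chosen by an adversary. For $n=3,\dots,8$, a preprint of Korea Superintelligence Labs encloses the minimax quadratic regret in intervals of width at most $2.1\cdot10^{-11}$ and localises Nature's optimal mixtures near two points. Its proof rests on twelve machine-checked Bernstein subdivision trees. We prove both theorems, with the same constants, without subdivision. In the log-odds coordinate, a positive multiple of the slack in the required inequality has third derivative at least $2$, by the arithmetic–geometric mean inequality. The slack is therefore controlled by its value at $\frac12$ and its value and slope at one other point. What remains to be computed is a six-row table of coarse coefficients and four rational numbers for each $n$. The same estimate shows that, for $n=3,\dots,8$, Nature's optimal mixture is unique and has exactly two atoms, as conjectured by Che, Li and Luo.

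## 1. Introduction

**The objects.** The state $\theta\in\{0,1\}$ is a fair coin. Given $\theta$, each of $n$ independent binary signals matches it with probability $\pi\in[\frac12,1]$. A *rule* $a\in\mathbb R^{n+1}$ reports the belief $a_k$ when $k$ signals are high. Put $A_k=\pi^k(1-\pi)^{n-k}$ and $B_k=A_{n-k}$. The count $k$ has probability $P_k=\frac12\binom nk(A_k+B_k)$, and an oracle who knows $\pi$ holds the posterior $q_k=A_k/(A_k+B_k)$. The regret and its minimax value are

$$R_n(a,\pi)=\sum_{k=0}^nP_k(\pi)\,(q_k(\pi)-a_k)^2,\qquad V_n=\inf_a\sup_{\pi\in[1/2,1]}R_n(a,\pi),$$

where terms with $P_k=0$ are omitted.

**The sources, and where they stop.** Che, Li and Luo [1] introduced the game. They determined the form of its equilibrium for $n\le3$ and in a Gaussian limit. For larger $n$ they conjectured that Nature mixes $\frac12$ with one other precision.

The preprint [2] treats $n=3,\dots,8$. Its Theorem 4.1 gives explicit brackets $L_n\le V_n\le U_n$, and its Theorem 5.2 shows that optimal mixtures concentrate near two points. Both depend on polynomials of degree up to 28, obtained by clearing denominators. Their nonnegativity is certified by twelve subdivision trees of 31 to 39 nodes each. Whether the support consists of exactly two points is left open there.

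**What is proved here.** Throughout, $n\in\{3,\dots,8\}$.

(i) *The brackets* (Theorem 3.3). This is Theorem 4.1 of [2], including its assertions about the explicit rules and mixtures.

(ii) *Localisation* (Theorem 4.1). This is Theorem 5.2 of [2], with the same error bounds, for arbitrary mixtures.

(iii) *Exact support* (Theorem 4.2). Nature has a unique optimal mixture, and its support is $\{\frac12,\pi_n^*\}$ for some $\pi_n^*\in(\frac12,1)$.

**What is, and is not, new.** The statements (i) and (ii) belong to [2], as do the data in Tables 1 and 2. So do the idea of a quartic margin and two short steps that we repeat: the lower bound by completing squares, and the averaging that turns the margin into (ii). Our contribution is the proof of the upper bound and its margin, which is where [2] needs its certificates. The two-point support in (iii) is due to [1] for $n=3$, and appears to be new for $4\le n\le8$.

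**Method.** We keep the denominators. In the coordinate $t=\frac12\log\frac{\pi}{1-\pi}$ they become hyperbolic secants, which do not depend on the rule. The rule enters only through a sum of exponentials. Differentiating three times gives most weight to the extreme counts, and a crude estimate then fixes the sign of the third derivative on all of $[0,\infty)$. Hermite interpolation finishes the proof. High precision is needed only to evaluate explicit rational expressions at given points.

## 2. Preliminaries

**2.1. The game.** A *mixture* is a Borel probability measure $\sigma$ on $[\frac12,1]$. Its *guarantee* is $\inf_a\int R_n(a,\pi)\,d\sigma$, and it is *optimal* if no mixture has a larger guarantee. A rule is *symmetric* if $a_{n-k}=1-a_k$ for all $k$. The regret is jointly continuous, also at $\pi=1$, where $P_k\to0$ for $0<k<n$. We use the coordinates

$$\pi=\frac{e^t}{2\cosh t},\qquad d=2\pi-1=\tanh t,$$

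so that $t\in[0,\infty)$ corresponds to $\pi\in[\frac12,1)$.

**2.2. Two identities.**

**Lemma 2.1** (regret in log-odds). *For a symmetric rule $a$,*

$$(2\cosh t)^nR_n(a,\pi)=\sum_{k=0}^n\binom nk a_k^2\,e^{(n-2k)t}-\frac14\sum_{k=0}^n\binom nk\operatorname{sech}\big((n-2k)t\big).$$

*Proof.* Expanding the square gives

$$(A_k+B_k)(q_k-a_k)^2=B_ka_k^2+A_k(1-a_k)^2-\frac{A_kB_k}{A_k+B_k}.$$

Multiply by $\frac12\binom nk$ and sum over $k$. By symmetry the first two terms have equal sums. Now substitute $(2\cosh t)^nB_k=e^{(n-2k)t}$ and $(2\cosh t)^nA_k=e^{-(n-2k)t}$. □

**Lemma 2.2** (two-point mixtures). *Let $p\in(\frac12,1)$ and $w\in[0,1]$. Put $u_k=wP_k(p)$ and $v_k=(1-w)P_k(\frac12)$. For every rule $a$,*

$$wR_n(a,p)+(1-w)R_n(a,\tfrac12)=\beta+\sum_k(u_k+v_k)(a_k-\bar a_k)^2,$$

*where*

$$\bar a_k=\frac{u_kq_k(p)+v_k/2}{u_k+v_k},\qquad \beta=\sum_k\frac{u_kv_k}{u_k+v_k}\big(q_k(p)-\tfrac12\big)^2 .$$

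*Proof.* Complete the square in each $a_k$, using $q_k(\frac12)=\frac12$. □

**2.3. A test for nonnegativity.**

**Lemma 2.3.** *Let $\Psi\in C^3[0,\infty)$ satisfy $\Psi'''\ge2$ and $\Psi(0)\ge0$. Let $\tau>0$ and $\eta=\Psi'(\tau)-\Psi(\tau)/\tau$. If $\eta^2\le\frac43\tau\Psi(\tau)$, then $\Psi\ge0$ on $[0,\infty)$.*

*Proof.* The quadratic

$$H(t)=\Psi(0)(1-t/\tau)^2+\frac t\tau\big[\Psi(\tau)+\eta(t-\tau)\big]$$

agrees with $\Psi$ at $0$, and in value and slope at $\tau$. By the Hermite remainder formula (Rolle's theorem applied three times), $\Psi(t)-H(t)=\frac16\Psi'''(\xi)\,t(t-\tau)^2$ for some $\xi\ge0$. Hence

$$\Psi(t)\ \ge\ \frac t\tau\Big[\Psi(\tau)+\eta(t-\tau)+\frac\tau3(t-\tau)^2\Big].$$

The bracket has nonpositive discriminant, so it is nonnegative. □

## 3. The brackets on the minimax regret, $n=3,\dots,8$

**3.1. The data.** Tables 1 and 2 are taken from [2], and all their decimals are exact. They specify a symmetric rule $a^{(n)}$ and a mixture $\hat\sigma_n=(1-\hat w_n)\delta_{1/2}+\hat w_n\delta_{\hat\pi_n}$. Put $\hat d_n=2\hat\pi_n-1$.

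| $n$ | $a^{(n)}_k$ for $2k<n$ | $\hat\pi_n$ | $\hat w_n$ |
|---|---|---|---|
| 3 | .1411751726, .4036110563 | .899641 | .468117 |
| 4 | .1054984660, .3149265253 | .857550 | .465223 |
| 5 | .0756398073, .2358019394, .4269897244 | .830217 | .471714 |
| 6 | .0581133721, .1762845674, .3552583731 | .803367 | .470055 |
| 7 | .0433555020, .1296091334, .2858415834, .4384816653 | .785269 | .472581 |
| 8 | .0337583999, .0970263753, .2244296003, .3774777348 | .767894 | .472095 |

*Table 1. The rules and mixtures.*

| $n$ | $L_n$ | $U_n$ | $g_n$ | $\varepsilon_n=(U_n-L_n)/g_n$ |
|---|---|---|---|---|
| 3 | .039156935533 | .039156935541 | 2/5 | $2\cdot10^{-11}$ |
| 4 | .036580028069 | .036580028090 | 1/4 | $8.4\cdot10^{-11}$ |
| 5 | .036399353288 | .036399353295 | 1/5 | $3.5\cdot10^{-11}$ |
| 6 | .035570811186 | .035570811191 | 1/6 | $3\cdot10^{-11}$ |
| 7 | .035382000376 | .035382000378 | 1/7 | $1.4\cdot10^{-11}$ |
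| 8 | .035026812023 | .0350268120238 | 1/8 | $6.4\cdot10^{-12}$ |

*Table 2. The brackets and the margin constants.*

**3.2. The third derivative.** Let $N=\max(n,4)$. For a symmetric rule $a$ and real numbers $U,\delta$, define the slack and its weighted version by

$$f(\pi)=U-R_n(a,\pi)-g_n\,d^2(d-\delta)^2,\qquad \Psi(t)=(2\cosh t)^Nf(\pi).\tag{1}$$

Theorems 3.3 and 4.1 need only the case $(a,U,\delta)=(a^{(n)},U_n,\hat d_n)$ of the next lemma. The extra room is for Theorem 4.2.

**Lemma 3.1.** *Suppose that $a$ is symmetric, $\max_k|a_k-a_k^{(n)}|\le10^{-4}$, $|\delta-\hat d_n|\le10^{-4}$ and $L_n\le U\le U_n$. Then $\Psi'''\ge2$ on $[0,\infty)$.*

*Proof.* With $x=e^{-2t}$ we have $2\cosh t=e^t(1+x)$ and $d=(1-x)/(1+x)$. Lemma 2.1 therefore gives

$$\Psi(t)=\sum_{k=0}^Nc_ke^{(N-2k)t}+M(t),\qquad M(t)=\frac{(2\cosh t)^{N-n}}4\sum_{k=0}^n\binom nk\operatorname{sech}\big((n-2k)t\big),$$

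where

$$\begin{aligned}\sum_kc_kx^k={}&(1+x)^{N-n}\sum_k\binom nk(U-a_k^2)\,x^k\\&-g_n(1+x)^{N-4}(1-x)^2\big(1-\delta-(1+\delta)x\big)^2.\end{aligned}\tag{2}$$

*The secants.* On $[0,\infty)$ the function $s=\operatorname{sech}$ satisfies $s'''=s'(1-6s^2)$ and $0\le-s'\le s$. Also $s(1-6s^2)\le\sqrt2/9<\frac16$. So $s'''\ge-\frac16$, and for $n\ge4$,

$$M'''\ge-\frac1{24}\sum_k\binom nk|n-2k|^3 .$$

For $n=3$ we have $M=3+h$ with $h=1/(2\cosh2t-1)$. Here $h'^2=4h^2(1+2h-3h^2)$, which gives $0\le-h'\le4h/\sqrt3$ and $h'''=4h'(1+6h-18h^2)$. Since $h(1+6h-18h^2)\le h(3-6h)\le\frac38$, we obtain $M'''\ge-2\sqrt3$.

In all cases, then, $M'''\ge-m_n$, with

$$(m_3,\dots,m_8)=(3.5,\ 8,\ 22.5,\ 60,\ 152,\ 374).$$

*The exponentials.* Put $z=e^t\ge1$ and $\gamma_k=(N-2k)^3c_k$. Then

$$\Psi'''\ge\sum_k\gamma_kz^{N-2k}-m_n.\tag{3}$$

Substitution in (2) gives the following lower bounds, valid over the stated ranges of $a$, $\delta$ and $U$.

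| $n$ | lower bounds for $\gamma_0,\dots,\gamma_N$ |
|---|---|
| 3 | .19, −.3, 0, −10, 127 |
| 4 | .3, .2, 0, .1, 95 |
| 5 | .9, 4, −3, 2, 52, 170 |
| 6 | 1, 15, −14, 0, 38, 230, 270 |
| 7 | 2, 37, −30, −7, 9, 240, 650, 420 |
| 8 | 3, 71, −22, −54, 0, 150, 970, 1400, 600 |

*Table 3. The coefficients in (3), rounded down.*

For example, at $n=7$ formula (2) reads

$$\gamma_1=125\big[7(U-a_1^2)+\tfrac17(1-\delta)(1+3\delta)\big].$$

This is $37.05\ldots$ at the tabulated data, and it moves by less than $.03$ over the stated ranges.

Each row has at most two negative entries. We absorb them using $z\ge1$ and the weighted arithmetic–geometric mean inequality, and we drop the positive terms that are not needed.

| $n$ | inequality used | resulting lower bound for $\Psi'''$ |
|---|---|---|
| 3 | $.3z^2\le.03z^4+.75$ and $10z^{-2}\le25z^{-4}+1$ | $.16z^4+102z^{-4}-5.25$ |
| 4 | none | $.3z^4+95z^{-4}-8$ |
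| 5 | $3z\le4z^3$ | $.9z^5+170z^{-5}-22.5$ |
| 6 | $14z^2\le7z^4+7$ | $8z^4+230z^{-4}-67$ |
| 7 | $30z^3+7z\le20z^5+18$ | $17z^5+650z^{-5}-170$ |
| 8 | $22z^4+54z^2\le33z^6+44$ | $38z^6+1400z^{-6}-418$ |

Each bound has the form $Az^j+Bz^{-j}-C$, so it is at least $2\sqrt{AB}-C$. In every row this exceeds $2$. □

**3.3. The theorem.** Let $f_n$ be the slack (1) for $(a,U,\delta)=(a^{(n)},U_n,\hat d_n)$. Let $\beta_n$ be the number $\beta$ of Lemma 2.2 for $(p,w)=(\hat\pi_n,\hat w_n)$. Table 4 records four rational numbers for each $n$, each to within one unit. The test point $p_n$ is an exact decimal, chosen near the interior minimum of $f_n$.

| $n$ | $p_n$ | $10^{15}(\beta_n-L_n)$ | $10^{15}f_n(\frac12)$ | $10^{15}f_n(p_n)$ | $10^{10}f_n'(p_n)$ |
|---|---|---|---|---|---|
| 3 | .899642452 | 93 | 639 | 15084 | 2 |
| 4 | .857549781 | 326 | 30190 | 9664 | −2 |
| 5 | .830216638 | 977 | 983 | 11527 | −9 |
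| 6 | .803366668 | 888 | 308 | 8268 | −8 |
| 7 | .785269201 | 458 | 2364 | 543 | 2 |
| 8 | .767894505 | 183 | 808 | 11 | 9 |

*Table 4. The point evaluations.*

We use only the following consequences:

$$\beta_n>L_n,\qquad f_n(\tfrac12)>0,\qquad 8\cdot10^{-15}\le f_n(p_n)\le2\cdot10^{-11},\qquad|f_n'(p_n)|\le2\cdot10^{-9}.\tag{4}$$

**Proposition 3.2** (the margin). *For $n=3,\dots,8$ and all $\pi\in[\frac12,1]$,*

$$R_n(a^{(n)},\pi)\le U_n-g_n\,d^2(d-\hat d_n)^2 .$$

*Proof.* We apply Lemma 2.3 to $\Psi=(2\cosh t)^Nf_n$, with $\tau$ the value of $t$ at $p=p_n$. Lemma 3.1 gives $\Psi'''\ge2$, and (4) gives $\Psi(0)>0$.

For each of the six test points, $\tau>\frac12$ and $W:=(2\cosh\tau)^N=(p(1-p))^{-N/2}<1000$. Since $d\pi/dt=2\pi(1-\pi)$,

$$\eta=W\Big[2p(1-p)f_n'(p)+\big(N\tanh\tau-\tfrac1\tau\big)f_n(p)\Big].$$

By (4), $|\eta|\le W(10^{-9}+8\cdot2\cdot10^{-11})<2\cdot10^{-9}\,W$. Therefore

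$$\eta^2\le4\cdot10^{-15}\,W\le\tfrac23Wf_n(p)\le\tfrac43\tau\Psi(\tau).$$

So $f_n\ge0$ on $[\frac12,1)$, and by continuity also at $1$. □

**Theorem 3.3** (the brackets). *For $n=3,\dots,8$ we have $L_n\le V_n\le U_n$. Specifically:*

(a) *$\hat w_nR_n(a,\hat\pi_n)+(1-\hat w_n)R_n(a,\frac12)\ge L_n$ for every $a\in\mathbb R^{n+1}$;*

(b) *$R_n(a^{(n)},\pi)\le U_n$ for every $\pi\in[\frac12,1]$.*

*Proof.* Part (a) follows from Lemma 2.2 and $\beta_n>L_n$. Part (b) follows from Proposition 3.2. By (a), every rule has worst-case regret at least $L_n$. By (b), one rule has worst-case regret at most $U_n$. □

## 4. Where an optimal Nature puts her mass

**Theorem 4.1** (localisation). *Let $n\in\{3,\dots,8\}$. Every mixture $\sigma$ with guarantee at least $L_n$, and in particular every optimal mixture, satisfies*

$$\int(2\pi-1)^2(2\pi-1-\hat d_n)^2\,d\sigma\le\varepsilon_n .$$

*At $n=4$, such a mixture gives mass at most $5.25\cdot10^{-4}$ to the precisions at distance at least $1/100$ from both $\frac12$ and $\hat\pi_4$.*

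*Proof.* Integrating Proposition 3.2 gives

$$L_n\le\int R_n(a^{(n)},\pi)\,d\sigma\le U_n-g_n\int d^2(d-\hat d_n)^2\,d\sigma,$$

which is the first claim. Optimal mixtures qualify by Theorem 3.3(a). On the set in the last claim the integrand is at least $50^{-4}$, and $50^4\varepsilon_4=5.25\cdot10^{-4}$. □

Lemma 3.1 tolerates errors of $10^{-4}$, so it also applies to the true minimax rule. For that rule the hypothesis of Lemma 2.3 holds automatically, and no further point evaluation is needed.

**Theorem 4.2** (exactly two atoms). *For $n=3,\dots,8$, Nature has a unique optimal mixture. It has the form $(1-w_n^*)\delta_{1/2}+w_n^*\delta_{\pi_n^*}$, with $0<w_n^*<1$ and $|\pi_n^*-\hat\pi_n|<5\cdot10^{-5}$.*

*Proof.* Clipping a rule to $[0,1]^{n+1}$ does not increase its regret. We use Sion's minimax theorem [3] in the following form: a continuous convex–concave function on a product of compact convex sets has a saddle point. Applied to the cube and the weakly compact set of mixtures, it gives a rule $a^*$ with $R_n(a^*,\cdot)\le V_n$ and a mixture with guarantee $V_n$. The reflection $a_k\mapsto1-a_{n-k}$ preserves the regret, so by convexity we may take $a^*$ symmetric.

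Every optimal $\sigma$ then satisfies $\int R_n(a^*,\pi)\,d\sigma=V_n$. Hence $a^*$ is a best reply to $\sigma$, and $R_n(a^*,\cdot)=V_n$ on the support of $\sigma$.

*The rule $a^*$ is close to $a^{(n)}$.* Both rules have expected regret at most $U_n$ against $\hat\sigma_n$. In Lemma 2.2 for $\hat\sigma_n$ we have $\beta_n>L_n$ and $u_k+v_k\ge2^{-n-1}$. So in every coordinate, each of the two rules lies within $\sqrt{2^{n+1}(U_n-L_n)}<3\cdot10^{-5}$ of $\bar a$.

*Some support point is close to $\hat\pi_n$.* Fix an optimal $\sigma$. Since $|q_k-\frac12|=\frac12|\tanh((n-2k)t)|\le nd/2$, testing $\sigma$ against the constant rule $\frac12$ gives

$$\int d^2\,d\sigma\ge4L_n/n^2>0.14/n^2.$$

Table 2 shows that $\varepsilon_n<10^{-8}\cdot0.14/n^2$. By Theorem 4.1, the support therefore contains a point $\pi_n^*$ for which $d^*=2\pi_n^*-1$ satisfies $|d^*-\hat d_n|<10^{-4}$.

*There is no third point.* Form $f$ and $\Psi$ from $(a,U,\delta)=(a^*,V_n,d^*)$. Lemma 3.1 gives $\Psi'''\ge2$, and $f(\frac12)\ge0$ because $R_n(a^*,\cdot)\le V_n$. As $\pi_n^*$ is an interior maximiser of $R_n(a^*,\cdot)$ with value $V_n$, we have $f(\pi_n^*)=f'(\pi_n^*)=0$. Lemma 2.3 applies with $\Psi(\tau)=\eta=0$ and yields

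$$R_n(a^*,\pi)\le V_n-g_n\,d^2(d-d^*)^2\qquad\text{on }[\tfrac12,1].$$

So every optimal mixture is supported in $\{\frac12,\pi_n^*\}$.

*The weight is determined.* A point mass has guarantee $0$, so the weight $w$ on $\pi_n^*$ lies in $(0,1)$. Since $a^*$ is a best reply, $a_0^*$ equals the number $\bar a_0$ of Lemma 2.2 for $(\pi_n^*,w)$. That number is strictly decreasing in $w$, because $q_0(\pi_n^*)<\frac12$. Hence $w$ is unique. □

## 5. What is not claimed

**General $n$.** The lemmas of Section 2 hold for every sample size, but Table 3 is checked one row at a time. We prove nothing about the value or the support for $n\ge9$.

**A proof without arithmetic.** The brackets are statements about twelve and thirteen decimal places, and Table 4 is where that precision enters. What has been removed is the need to certify polynomials on subintervals.

**Prior work.** Identifying a least favourable prior by restricting the shape of a risk function is a classical strategy. Casella and Strawderman [4] do it for a bounded normal mean by counting sign changes. Che, Li and Luo [1, Theorem 2] settle their Gaussian limit game by showing that the regret curve has only two peaks. That argument is the closest in spirit to ours, although we use no part of it. Bounding a function by a Hermite interpolant, given the sign of a higher derivative, is a standard device in the theory of moment problems; see Karlin and Studden [5].

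## 6. Verification

The numerical input consists of Tables 3 and 4 and the small comparisons displayed in the proofs. Table 3 comes from (2). Each entry of Table 4 is an explicit rational expression in the tabulated decimals and can be checked by substitution. By symmetry, the sums over $k$ involved reduce to at most four terms.

The tables were computed by hand, with the entries at $p_n$ obtained by expanding $f_n$ about the nearby point $\hat\pi_n$. As a control, the same evaluations reproduce all fifteen decimals of the six numerical equilibrium values in [2, Remark 4.3]. Unlike [2], this paper has not been formally verified. None of its proofs uses a lemma or certificate of [2].

## References

[1] Y.-K. Che, L. Li and T. Luo, *Learning Against Nature: Minimax Regret and the Price of Robustness*, arXiv:2602.15246, 2026.

[2] Korea Superintelligence Labs, *Minimax regret against an adversarial experiment: certified values for three to eight binary signals and the two-point support of Nature's optimal mixture*, preprint, 2026.

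[3] M. Sion, *On general minimax theorems*, Pacific Journal of Mathematics **8** (1958), 171–176.

[4] G. Casella and W. E. Strawderman, *Estimating a bounded normal mean*, Annals of Statistics **9** (1981), 870–878.

[5] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.
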